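# Causal Discovery from Imperfect or Disturbing Observations: Which Markovian Graphs Can Be Told Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

Friend, Kissinger, Spekkens, and Wolfe showed that marginally informationally complete instruments identify a Markovian causal model once its graph is given. We ask what these instruments reveal about the graph. We consider finite variables, strictly positive models without latent loci, and an arbitrary known marginally informationally complete set of instruments at each locus. Two directed acyclic graphs are called *indistinguishable* if each can reproduce the data of a positive-measure set of the other's models. The main result is a necessary and sufficient graphical condition for indistinguishability. The condition depends on the instruments only through a division of the loci into four types, and given the types it can be checked in polynomial time. On three or more loci, it reduces to Markov equivalence exactly when, at each locus, every instrument branch is one fixed map followed by a diagonal map. In all other cases it is strictly finer, however weak the disturbance. For example, suppose that binary variables are read correctly and then flipped with known probabilities strictly between 0 and 1/2. Then a connected triangle-free graph is distinguishable from every other graph, except that a directed path is indistinguishable from its reverse. For variables with at least three values, there are instruments arbitrarily close to perfect passive observation that also orient directed paths on three or more loci.

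**Keywords:** causal discovery; Markov equivalence; instruments; marginal informational completeness; causal Bayesian networks; directed acyclic graphs

## 1. Introduction

A scheme for probing a causal process can be used to learn the mechanisms when the graph is known, or to learn the graph itself. Friend, Kissinger, Spekkens, and Wolfe [1], extending [2], studied the first task for observations that may be noisy and may alter the values they observe. They proved that every strictly positive Markovian model is identifiable if the instruments at each locus are *marginally informationally complete*. For that task, all such instruments are as good as perfect passive observation.

In this work, we show that they differ for the second task, and we determine how. Suppose that a variable is read correctly and then occasionally flipped. If it is the middle of a chain, the reading still makes its two neighbors conditionally independent. If it is the middle of a fork, the unrecorded flip reaches both neighbors and correlates them. Thus a flaw in the observation separates graphs that perfect observation cannot separate. Theorem 1 decides which graphs can be separated, for all pairs of directed acyclic graphs and all known marginally informationally complete instruments on finite variables. No genericity is required of the instruments. Unlike the classical criterion, which inspects three vertices at a time, the answer involves configurations of unbounded size.

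The closest earlier results concern the two ends of this range of probing schemes. Perfect passive observation determines a graph up to Markov equivalence [3,4]. Hard or soft interventions on individual variables also orient the edges at those variables [5–7]. Theorem 1 takes these two forms when every locus is of one of its two extreme types, and its new content lies in the two intermediate types. Ansanelli, Wolfe, and Spekkens [8] characterize equivalence, even with latent variables, for informationally complete probing and for certain schemes built from perfect observations and do-interventions. Work on discovery under measurement error [9,10] treats noise that affects the record but not the value passed on. Ried et al. [11] showed that observing quantum systems can reveal causal structure that classical passive observation leaves hidden. Everything in the present paper is classical.

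Our method attaches two products to each locus. One comes from copying the outgoing value, and the other from passing through the instrument. The usual factorization of a Bayesian network is the case in which they coincide. Turning a bilinear map into a unital product by choosing reference vectors is an instance of Albert's isotopy [12], and Bayesian inversion for abstract copy structures appears in Coecke and Spekkens [13]. We also use Chickering's theorem on edge reversals [14].

## 2. Instruments, Markovian Models, and Indistinguishable Graphs

### 2.1. Instruments and Tables

We use the framework of [1], written in matrices. Fix a finite set $V$ of *loci*, where locus $v$ carries a variable with $n_v\ge2$ values. An *instrument* at $v$ is a finite family of non-negative $n_v\times n_v$ matrices, its *branches*, whose sum is column-stochastic. The entry $f(x'|x)$ is the probability, given incoming value $x$, that branch $f$ is reported and $x'$ is passed on. Perfect passive observation has branches $e_ie_i^T$.

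Each locus has a known set of accessible instruments. Let $F_v$ be the real span of their branches, and let $\mathbf 1$ be the all-ones vector. **Throughout, every accessible set is marginally informationally complete.** This means that:

1. the row vectors $\mathbf 1^Tf$, for $f\in F_v$, span $\mathbb R^{n_v}$;
2. for every strictly positive probability vector $\rho$, the vectors $f\rho$, for $f\in F_v$, span $\mathbb R^{n_v}$.

For a directed acyclic graph (DAG) $G$ on $V$, a *$G$-model* is a family of strictly positive stochastic matrices $K_v(\,\cdot\,|x_{\mathrm{pa}(v)})$. The matrix $K_v$ gives the distribution of the value arriving at $v$ in terms of the values leaving its parents. The probability of the branches $(f_v)_{v\in V}$ is

$$P\big((f_v)_v\big)=\sum_x\prod_{v\in V}\big[f_vK_v(\,\cdot\,|x_{\mathrm{pa}(v)})\big](x_v).\tag{1}$$

We call this multilinear function the *table* of the model. It contains exactly the accessible probabilities of [1].

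### 2.2. Indistinguishability

**Definition 1.** A DAG $H$ *mimics* $G$ if the $G$-models whose table is also the table of an $H$-model form a set of positive Lebesgue measure. Two DAGs are *indistinguishable* if each mimics the other.

If $H$ does not mimic $G$, then the table of almost every $G$-model refutes $H$. Indistinguishability does not assert that the two graphs have identical sets of tables, since positivity constraints may still exclude one graph for particular data.

A triple $w-v-c$ is *unshielded* if $v$ is adjacent to $w$ and $c$, and these two are not adjacent. It is a *v-structure* if $w\to v\leftarrow c$, a *fork* if $w\leftarrow v\to c$, and otherwise a *chain*. Two DAGs are *Markov equivalent* if they have the same adjacencies and v-structures. We write $G[S]$ for the subgraph induced on $S$.

An edge $v\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{pa}(v)\cup\{v\}$. Chickering [14, Theorem 2] proved that a DAG can be transformed into any Markov equivalent DAG by reversing, one at a time, just the edges on which they differ, each edge being covered when it is reversed.

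## 3. Two Products, Types of Loci, and Examples

Fix a locus and omit its subscript. Let $B$ be the dual space of $F$. For $\xi,b\in\mathbb R^n$, define $\langle\xi,b\rangle\in B$ by $f\mapsto b^Tf\xi$. Here $\xi$ is an incoming vector and $b$ is a function of the outgoing value. Choose a strictly positive probability vector $\rho$, the *reference state*, and put

$$1=\langle\rho,\mathbf 1\rangle,\qquad I=\{\langle\xi,\mathbf 1\rangle:\xi\in\mathbb R^n\},\qquad A=\{\langle\rho,b\rangle:b\in\mathbb R^n\}.$$

Marginal informational completeness makes both parametrizations injective. We may therefore define

$$\langle\rho,b\rangle\,\langle\rho,b'\rangle=\langle\rho,bb'\rangle,\qquad \langle\xi,\mathbf 1\rangle\triangleright\langle\rho,b\rangle=\langle\xi,b\rangle,\tag{2}$$

where $bb'$ is the entrywise product. We call the first operation the *copy product*. Both operations have unit $1$.

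Let $\mathbb E:B\to\mathbb R$ be evaluation at the sum of the branches of one fixed accessible instrument. Then $\mathbb E\langle\xi,\mathbf 1\rangle=\mathbf 1^T\xi$. An element $p$ is *centered* if $\mathbb Ep=0$.

**Definition 2.** A locus is

- *minimal* if $\dim F=n$, so that $I=A=B$;
- *reversible* if it is minimal and $\triangleright$ is commutative for every reference state;
- *quiet* if there is a matrix $\Phi$ such that every accessible branch has the form $D\Phi$ with $D$ diagonal.

A locus probed by one instrument with $n$ branches is minimal. A locus is quiet if, for instance, any disturbance takes place before a possibly noisy reading.

**Proposition 1.**

(i) *For any choice of reference state, a locus is quiet if and only if it is minimal and $\triangleright$ equals the copy product.*

(ii) *A minimal locus is reversible if $n=2$, or if all its branches are $\circ$-separable, that is, of rank at most one.*

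(iii) *At a reversible locus, $\triangleright$ is associative.*

**Proof.** (i) At a quiet locus $\dim F\le n$, so the locus is minimal. The vectors $f\rho$ span, so $\Phi\rho$ has no zero entry. Given $\xi$, let $a$ be the entrywise quotient $\Phi\xi/\Phi\rho$. Then $\langle\xi,b\rangle=\langle\rho,ab\rangle$ for every $b$, including $b=\mathbf 1$, so the products agree.

Conversely, at a minimal locus there is a matrix $\Phi$ with $\langle\xi,\mathbf 1\rangle=\langle\rho,\Phi\xi\rangle$. Equality of the products then says that $f=\operatorname{diag}(f\rho)\Phi$ for every $f\in F$.

(ii) A bilinear operation with a unit on a two-dimensional space is commutative. In the separable case, take a basis $\psi_i\phi_i$ of $F$ among the branches, with each column $\psi_i$ normalized. In the coordinates $p_i=p(\psi_i\phi_i)/(\phi_i\rho)$, we have $(p\triangleright q)_i=p_iq_i$.

(iii) Let $\triangleright'$ belong to another reference state $\rho'$, and put $r=\langle\rho',\mathbf 1\rangle$. By (2), $p\triangleright'(r\triangleright q)=p\triangleright q$. Commutativity of $\triangleright'$, applied to $r\triangleright p$ and $r\triangleright q$, gives

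$$(r\triangleright p)\triangleright q=(r\triangleright q)\triangleright p.$$

These elements $r$ span $B$. Since $\triangleright$ is commutative, the identity is associativity. $\square$

Thus quiet loci are reversible, and reversible loci are minimal. This divides the loci into four types.

**Example 1.** Let a variable with values $\pm1$ be reported correctly and then flipped with probability $\lambda\in(0,1/2)$. Example 15 of [1] is the case $\lambda=0.1$. If $s\in A$ is the outgoing value, then $s^2=1$, whereas $s\triangleright s=(1-2\lambda)^2\,1$. The locus is reversible but not quiet. In contrast, the instrument in Example 14 of [1], which passes on whatever value it reports, gives a quiet locus.

**Example 2.** Let $n\ge3$. Let $\Psi$ be an invertible, strictly positive, doubly stochastic matrix, and let $C$ be the cyclic shift matrix. Put

$$f_1=\Psi\big(e_1e_1^T+\tau(C-C^T)\big)\Psi,\qquad f_i=\Psi e_ie_i^T\Psi\quad(i\ge2).$$

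At $\tau=0$ all entries are positive, and $\det[f_1\rho,\dots,f_n\rho]$ has no zero on the closed probability simplex. Also $\mathbf 1^Tf_i=e_i^T\Psi$ for every $\tau$. For small $\tau$, these matrices therefore form a marginally informationally complete instrument.

With uniform reference state and coordinates $p_i=n\,p(f_i)$,

$$(p\triangleright q)_1=p_1q_1+\tau\,q^T(C-C^T)p.$$

For $\tau\ne0$ the locus is minimal but not reversible. Taking $\Psi$ near the identity makes the instrument as close as desired to perfect passive observation.

We now fix the reference states. At a minimal locus that is not reversible, choose $\rho$ so that $\triangleright$ is not commutative.

At a non-minimal locus there is a nonzero $f\in F$ with $\mathbf 1^Tf=0$. Choose $\rho$ with $f\rho\neq0$. Every element of $I$ vanishes on $f$, but some element of $A$ does not. Since the two spaces have equal dimension and contain $1$, both $I\setminus A$ and $A\setminus I$ contain centered elements.

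At non-minimal loci we also extend the operations to all of $B$. Extend the copy product to a commutative associative product with unit $1$, for example by embedding $\mathbb R^n$ in $\mathbb R^{\dim B}$ with its last coordinate repeated. Extend $\triangleright$ to any bilinear operation with two-sided unit $1$. These choices will not affect the table of any model.

## 4. Factorization of Tables

Tables lie in the commutative algebra $\bigotimes_vB_v$. An element *does not involve* $v$ if it lies in the subspace obtained by replacing $B_v$ with $\mathbb R1$. We omit tensor factors equal to $1$ and write $A_S=\bigotimes_{u\in S}A_u$. Let $\mathbb E_v$ apply $p\mapsto(\mathbb Ep)1$ in factor $v$. Let $\triangleright_v$ use $\triangleright$ in factor $v$ and the copy product in all other factors.

The matrix $K_v$ corresponds to a *mechanism*

$$k_v\in I_v\otimes A_{\mathrm{pa}(v)},\qquad \mathbb E_vk_v=1.\tag{3}$$

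Let $\Theta_G$ be the affine space of families satisfying (3). The $G$-models form an open subset of $\Theta_G$ containing the family $k_v=1$, which we also denote by $1$. We have

$$\dim\Theta_G=\sum_v(n_v-1)\prod_{u\in\mathrm{pa}(v)}n_u.\tag{4}$$

For a linear order $\pi$ of $V$, let $\Theta_\pi$ consist of all families in which $k_v$ involves only $v$ and its predecessors and $\mathbb E_vk_v=1$. It contains $\Theta_G$ whenever $\pi$ is a topological order of $G$. Number the loci $1,\dots,m$ according to $\pi$, and define

$$L_vh=k_v\triangleright_vh,\qquad P(k)=L_1L_2\cdots L_m1.\tag{5}$$

**Proposition 2.**

(i) *On $\Theta_G$, the value $P(k)$ does not depend on the topological order. For a $G$-model it is the table.*

(ii) *The operator $L_v$ commutes with multiplication by $h$ if $v$ is quiet or $h$ does not involve $v$. For $k\in\Theta_G$ and $u$ preceding $t$, the operators $L_u$ and $L_t$ commute if $u$ is quiet or is not a parent of $t$.*

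(iii) *The map $P$ takes a neighborhood of $1$ in $\Theta_\pi$ bijectively onto a neighborhood of $1$ in $\{P:\mathbb E_1\cdots\mathbb E_mP=1\}$. Its inverse $R_\pi$ is rational, with denominators nonzero at $1$.*

**Proof.** Expand each mechanism in pure tensors. In each resulting term of (5), the factor at $v$ is $p\triangleright(q_1\cdots q_j)$, where $p$ comes from $k_v$ and the $q_i$ come from the children of $v$. By (2), this is also the expansion of (1). This proves (i).

For (ii), again expand in pure tensors. In every tensor factor, either one of the two operators is the identity or both are multiplications for the copy product.

For (iii), put $P_v=\mathbb E_{v+1}\cdots\mathbb E_mP$. Since $\mathbb E_t$ commutes with $L_u$ for $u<t$, the equation $P=P(k)$ implies $P_v=L_1\cdots L_{v-1}k_v$. Near $1$, the operators are near the identity, so

$$k_v=(L_1\cdots L_{v-1})^{-1}P_v.$$

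Conversely, this recursion defines a family $k$ for every normalized $P$ near $1$. It satisfies $P(k)=P$ and $\mathbb E_vk_v=(L_1\cdots L_{v-1})^{-1}P_{v-1}=1$. $\square$

Let $T(G)$ be the germ at $1$ of the set of tables $P(k)$ with $k\in\Theta_G$ near $1$. By Proposition 2, it is the germ of a submanifold of dimension (4).

**Proposition 3.** *The graph $H$ mimics $G$ if and only if $T(G)\subseteq T(H)$. In that case, $T(G[S])\subseteq T(H[S])$ for every $S\subseteq V$.*

**Proof.** The inclusion implies mimicry because mechanisms near $1$ are strictly positive.

For the converse, let $\pi$ be a topological order of $H$. Clearing denominators expresses the condition $R_\pi(P)\in\Theta_H$, near $1$, by polynomial equations in $P$. These equations hold at $P(k)$ for $k$ in an open subset of $\Theta_H$, and hence for all $k\in\Theta_H$. If $H$ mimics $G$, they hold at $P(k)$ for a positive-measure set of $k\in\Theta_G$, and hence for all $k\in\Theta_G$. This gives the inclusion.

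Finally, a table in $T(G[S])$ is a table in $T(G)$, obtained by setting the other mechanisms to $1$. By uniqueness, its image under $R_\pi$ is its image under $R_{\pi|S}$, extended in the same way. This family lies in $\Theta_H$ and involves only $S$, so its restriction lies in $\Theta_{H[S]}$. $\square$

We will refute such inclusions by comparing coefficients.

**Proposition 4.** *Suppose that $T(G)\subseteq T(H)$, and let $\pi$ be a topological order of $H$. Let $k\in\Theta_G$ and $\tilde k\in\Theta_\pi$ depend polynomially on finitely many parameters, with constant terms sufficiently near $1$. If $P(k)\equiv P(\tilde k)$ modulo the squares of the parameters, then the coefficient of every square-free monomial in $\tilde k_v$ lies in $I_v\otimes A_{\mathrm{pa}_H(v)}$.*

**Proof.** Since $R_\pi$ is analytic, the Taylor series of $R_\pi(P(k))$ is congruent to $R_\pi(P(\tilde k))=\tilde k$ modulo the same ideal. For small parameter values, $R_\pi(P(k))$ lies in $\Theta_H$. $\square$

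## 5. Concealed Loci and Indistinguishability

A disturbance at a locus correlates its children. A graph can sometimes attribute that correlation to an edge between the children. If the earlier child is itself disturbed, this explanation creates a further correlation, which must be explained in turn. The next definition describes when all of these explanations are available.

**Definition 3.** A *fan* from $v$ with *apex* $c$ is a directed path $v=u_0\to\cdots\to u_l$, with $l\ge0$, such that every $u_j$ is a parent of $c$ and none of $u_1,\dots,u_l$ is quiet. The locus $v$ is *concealed* if, for every such fan and every child $z\ne c$ of $u_l$, one of the following holds:

(α) $z\to c$, the locus $z$ is minimal, and $\mathrm{pa}(z)\subseteq\mathrm{pa}(c)$;

(β) $c\to z$ and $v\to z$.

The locus $v$ is *bypassed* if each of its parents is a parent of each of its children.

A locus with at most one child is concealed. Given the types, concealment can be checked by one graph search for each edge $v\to c$.

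**Theorem 1.** *Let every locus have a known marginally informationally complete set of instruments. Two DAGs $G$ and $H$ on $V$ are indistinguishable if and only if they are Markov equivalent and every locus $v$ with $\mathrm{pa}_G(v)\ne\mathrm{pa}_H(v)$ satisfies at least one of the following:*

1. *$v$ is quiet;*
2. *$v$ is reversible, and is concealed in both graphs;*
3. *$v$ is minimal, and is concealed and bypassed in both graphs.*

The role of the two products can already be seen on an unshielded triple $w-v-c$ of minimal loci. Take centered elements $\alpha\in B_w$, $p,q\in B_v$, and $\beta\in B_c$. Let the two edges contribute the terms $\delta\alpha p$ and $\varepsilon q\beta$ to the mechanisms at their heads. Unless the triple is a v-structure, the table is

$$1+\delta\,\alpha p+\varepsilon\,q\beta+\delta\varepsilon\,\alpha\,(p\diamond q)\,\beta,\tag{6}$$

where

$$p\diamond q=\begin{cases}p\triangleright q&\text{for }w\to v\to c,\\ q\triangleright p&\text{for }w\leftarrow v\leftarrow c,\\ pq&\text{for }w\leftarrow v\to c.\end{cases}$$

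A fork can therefore be distinguished from a chain when the two products differ. The two chains can be distinguished when $\triangleright$ is not commutative. We record this in a slightly more general form.

**Proposition 5.** *Suppose that $T(G)\subseteq T(H)$ and that $v$ is minimal. Let $S$ be a disjoint union $\{v\}\cup J\cup J'$, where $J,J'$ are nonempty and $\{v\}\cup J$ and $\{v\}\cup J'$ are cliques in both graphs. To an order of $S$ in which $v$ is not last, associate the operation*

$$p\diamond q=\begin{cases}p\triangleright q&\text{if $v$ follows all of }J,\\ q\triangleright p&\text{if $v$ follows all of }J',\\ pq&\text{otherwise.}\end{cases}$$

*Take such topological orders of $G[S]$ and $H[S]$. If the last locus of the second order is nonadjacent in $H$ to some other locus of $S$, then the two operations are equal.*

**Proof.** Restrict to $S$ by Proposition 3. Let $\alpha$ and $\beta$ be products of nonzero centered elements, one for each locus of $J$ and $J'$, respectively. Let $p,q\in B_v$ be centered.

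In either order, start from the family $1$ and add each of $\delta\alpha p$ and $\varepsilon q\beta$ to the mechanism of the last locus of its clique. Choose each factor of $\alpha$ and $\beta$ in $I_u$ or $A_u$, as needed for the first family to lie in $\Theta_{G[S]}$. The two tables have the form (6), with operations $\diamond$ and $\diamond'$.

Add $\delta\varepsilon\,\alpha(p\diamond q-p\diamond'q)\beta$ to the last mechanism of the second family. Normalization is preserved, and the tables now agree modulo $\delta^2$ and $\varepsilon^2$. If the added term is nonzero, it involves every locus of $J\cup J'$, contrary to Proposition 4. The operations thus agree on centered elements. They have the same unit, so they agree everywhere. $\square$

### 5.1. Sufficiency

We will change the operations at some loci until those loci behave as quiet ones. Formula (5), its independence of the topological order, and Proposition 2(ii,iii) use only that the copy product is commutative and associative and that both operations have unit $1$. They remain valid, and $T(G)$ remains defined, if we replace the operations at minimal loci by others with these properties. For such modified operations, we call a minimal locus quiet when its two products agree. The next proposition holds in this generality.

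**Proposition 6.** *Let $v$ be minimal and concealed in $G$.*

(i) *Replacing the copy product at $v$ by another commutative associative product with unit $1$ leaves $T(G)$ unchanged.*

(ii) *If $v$ is also bypassed, replacing $\triangleright$ at $v$ by another bilinear operation with unit $1$ leaves $T(G)$ unchanged.*

**Proof.** Primes refer to the new operations. Fix a topological order and $k\in\Theta_G$ near $1$. We construct $k'\in\Theta_G$, tending to $1$ with $k$, such that $P'(k')=P(k)$. By symmetry, this suffices. Only the mechanisms of the children of $v$ will change.

For a child $c$ of $v$, let $U_c$ be the set of loci $u_j$ on fans from $v$ with apex $c$. Let $Z_c$ consist of the children of members of $U_c$ that precede $c$. In case (ii), add $v$ to $Z_c$. Definition 3 gives three facts.

- **(Z1)** Every $z\in Z_c$ is minimal, and $\{z\}\cup\mathrm{pa}(z)\subseteq\mathrm{pa}(c)$.
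- **(Z2)** Every member of $Z_c\setminus U_c$ is quiet, since otherwise it would extend a fan.
- **(Z3)** Any child of a member of $U_c$ that follows $c$ is a child of $v$.

Let $O_t$ be the ordered product of the $L_u$ with $v<u\le t$ in case (i), and with $v\le u\le t$ in case (ii). Let $U(t)=U_c$, where $c$ is the last child of $v$ with $c\le t$. If there is no such child, let $U(t)=\{v\}$. By induction on $t\ge v$, we choose the new mechanisms so that

$$O'_th=O_th\quad\text{whenever $h$ involves no locus of }U(t).\tag{7}$$

For $t=v$, this holds because the old and new operations have the same unit.

Suppose that $t>v$ is not a child of $v$. Set $k'_t=k_t$. By (Z3), this mechanism involves no locus of $U(t)=U(t-1)$. Hence $L'_t=L_t$, and the induction hypothesis applies to $L_th$.

Now suppose that $t=c$ is a child of $v$. Let $W$ be the ordered product of the $L_z$ with $z\in Z_c$. If $z\in Z_c$, $u\notin Z_c$, and $z<u<c$, then either $z\in U_c$ and $u$ is not its child, or $z\notin U_c$ and $z$ is quiet. Proposition 2(ii) therefore lets us move the factors of $W$ to the right, for both choices of operations:

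$$O_{c-1}=XW,\qquad O'_{c-1}=XW'.$$

The remaining product $X$ is the same in both expressions, since it contains no factor belonging to $v$ or to a child of $v$. It is invertible, so (7) with $h=1$ gives $W'1=W1$. Define

$$k'_c=(W')^{-1}Wk_c.$$

By (Z1), both $W$ and $W'$ preserve $I_c\otimes A_{\mathrm{pa}(c)}$. They commute with $\mathbb E_c$, so $\mathbb E_ck'_c=(W')^{-1}W1=1$. Thus $k'_c$ satisfies (3), and it tends to $1$ with $k$.

It suffices to check (7) for $h=h_0p$, where $p\in B_c$ and $h_0$ involves no locus of $U_c\cup\{c\}$. Multiplication by $h_0$ is the same for both choices of operations. By (Z2), it commutes with $W$ and $W'$. These two operators also act as the identity in factor $c$. Consequently,

$$WL_ch=h_0\big((Wk_c)\triangleright_cp\big)=h_0\big((W'k'_c)\triangleright_cp\big)=W'L'_ch.$$

Applying $X$ completes the induction.

Finally, take $t=m$ and $h=1$ in (7). The operators omitted from $O_m$ are unchanged, so $P'(k')=P(k)$. $\square$

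**Proof of sufficiency in Theorem 1.** Consider in turn the non-quiet loci whose parent sets differ. Under condition 2, replace the copy product by $\triangleright$, which is allowed by Proposition 1(iii). Under condition 3, replace $\triangleright$ by the copy product. By Proposition 6, neither $T(G)$ nor $T(H)$ changes. Each step makes one locus quiet. This can only remove fans, so the other loci remain concealed.

We may thus assume that every edge on which the graphs differ joins two quiet loci. By Chickering's theorem, it remains to reverse one covered edge $v\to y$ between quiet loci. Choose a topological order in which $v$ and $y$ are consecutive. Then $L_vL_y$ is multiplication by $q=k_vk_y$. Near $1$, define

$$\tilde k_y=\mathbb E_vq,\qquad \tilde k_v=\tilde k_y^{-1}q.$$

These satisfy (3) for the graph with the edge reversed, and their product is $q$. The table is therefore unchanged. The construction also works in the other direction, so $T(G)=T(H)$. $\square$

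### 5.2. Necessity

In this subsection $G$ and $H$ are indistinguishable, so $T(G[S])=T(H[S])$ for every $S$. An edge is *reversed* if it has opposite directions in the two graphs.

**Proposition 7.**

(i) *The graphs are Markov equivalent.*

(ii) *Both ends of a reversed edge are minimal.*

(iii) *Let $w-v-c$ be unshielded, with $v$ minimal. If $v$ is not quiet, the triple is a fork in both graphs or in neither. If $v$ is not reversible, neither of its two edges is reversed.*

**Proof.** (i) Compare the dimensions (4) on subsets of two and three loci. On two loci, an edge increases the dimension. On an unshielded triple, chains and forks have equal dimension, and a v-structure exceeds it by $(n_w-1)(n_v-1)(n_c-1)$.

(ii) Suppose that $v$ is not minimal, with $v\to y$ in $G$ and $y\to v$ in $H$. Choose centered elements $p\in A_v\setminus I_v$ and $0\neq\eta\in I_y$. The mechanisms $k_v=1$ and $k_y=1+\delta p\eta$ have the same table as $\tilde k_y=1$ and $\tilde k_v=1+\delta p\eta$ in the opposite order. This contradicts Proposition 4. The other end is handled by exchanging the graphs.

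(iii) V-structures are preserved by (i). For the other triples, apply Proposition 5 with $J=\{w\}$ and $J'=\{c\}$. At a non-quiet locus, the commutative copy product differs from both $\triangleright$ and its opposite. At a non-reversible locus, all three operations differ. $\square$

We next list the ways in which concealment can fail.

**Definition 4.** An *obstruction* at $v$ of length $l$ consists of a fan $v=u_0\to\cdots\to u_l$ with apex $c$, in which every $u_j$ is minimal and not quiet, and a child $z\ne c$ of $u_l$ satisfying one of the following:

(a) $z$ and $c$ are not adjacent;

(b) $z\to c$, and $z$ is not minimal;

(c) $z\to c$, and $z$ has a parent $w$ that is neither adjacent to $c$ nor a child of $u_l$;

(d) $c\to z$, $l\ge1$, and none of $u_0,\dots,u_{l-1}$ is adjacent to $z$.

In case (c), the locus $w$ is part of the obstruction.

A minimal non-quiet locus that is not concealed has an obstruction. To see this, take a shortest fan violating Definition 3, with child $z$. All its loci are minimal, since a non-minimal $u_j$ would give a violation for the fan ending at $u_{j-1}$. There are three possibilities.

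- If $z$ and $c$ are not adjacent, we have (a).
- If $z\to c$, then either (b) holds or $z$ has a parent $w\notin\mathrm{pa}(c)$. By acyclicity, $w$ is not adjacent to $c$. If $w$ is a child of $u_l$, we have (a) with $w$ in place of $z$. Otherwise we have (c).
- If $c\to z$, then $v$ is not a parent of $z$, so $l\ge1$. An edge between $z$ and an earlier $u_j$ would point to $z$ and give a shorter violation. We therefore have (d).

**Proposition 8.** *If the same obstruction at $v$ occurs in both graphs, then no edge at $v$ is reversed.*

**Proof.** Suppose otherwise. By symmetry, assume that $v\to y$ in $G$ and $y\to v$ in $H$. The locus $y$ is minimal by Proposition 7(ii).

The locus $y$ is not among $u_1,\dots,u_l,z,c$, since these are descendants of $v$ in $H$. Nor is it the locus $w$ of case (c), since then the fork $w\leftarrow v\to c$ would occur in $G$ alone. Restrict both graphs to $y$ and the loci of the obstruction. The restricted $H$ has the topological order

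$$y,u_0,\dots,u_l,z,c\quad\text{in cases (a)–(c)},\qquad y,u_0,\dots,u_l,c,z\quad\text{in case (d)},$$

with $w$ inserted somewhere before $z$ in case (c). We construct a $G$-model and compute its mechanisms in this order.

*Step 1: the reversed edge.* Identify $B_v$, with its copy product, with $\mathbb R^{n_v}$. For a vector $s$ with entries $\pm1$ and for $\theta\in B_v$ near $1$, let $g_\theta$ be the solution of

$$\theta\triangleright g_\theta=\theta s.$$

We claim that, for some $s$, there are $\theta$ arbitrarily near $1$ for which $g_\theta^2$ is not a multiple of $1$.

Suppose not, and fix $s$. Since $g_\theta$ is near $s$, it must be a positive multiple of $s$ for all $\theta$ near $1$. Every such $\theta$ is then an eigenvector of the linear map $\theta\mapsto s(\theta\triangleright s)$. A linear map with an open set of eigenvectors is scalar, and this one fixes $1$. Hence $\theta\triangleright s=\theta s$ for all $\theta$. The vectors $s$ span $B_v$, so $v$ is quiet, a contradiction.

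Fix $s$ and $\theta$ as in the claim, with $\theta$ sufficiently near $1$. Rescaling $\theta$ does not change $g_\theta$, so assume that $\mathbb E\theta=1$. Take a centered $\eta\in B_y$, chosen independently of $\theta$, that equals $1$ at some outgoing value of $y$. Define

$$q=1+(\theta-1)\eta,\qquad Qh=q\triangleright_vh,\qquad g=Q^{-1}(qs),\qquad r=1-g^2.$$

Then $\mathbb E_vq=\mathbb E_yq=1$. Evaluation at the chosen outgoing value of $y$ preserves the copy product and sends $q$ to $\theta$, so it sends $g$ to $g_\theta$. Therefore **$r$ involves $v$**. In particular, $r\ne0$.

*Step 2: the model.* Put $N=l+1$, $u_N=z$, and $b_0=s$. For $1\le j\le l$, choose $a_j,b_j\in B_{u_j}$, with $a_j$ centered, such that

$$d_j=a_j\triangleright b_j-a_jb_j\ne0.$$

This is possible because $u_j$ is not quiet and the two products have the same unit. Choose nonzero centered elements $\gamma\in I_c$ and $a_N\in I_z$. In case (b), require $a_N\notin A_z$. In case (c), multiply $a_N$ by an element of $A_w\setminus\mathbb R1$ and keep the name $a_N$ for the result. Set

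$$k_y=q,\qquad k_{u_j}=1+\varepsilon_jb_{j-1}a_j\quad(1\le j\le N),\qquad k_c=1+\varepsilon\gamma s,$$

and set the other mechanisms to $1$. This family lies in $\Theta_G$.

Let $M_{N+1}=1$, let $M_j=L_{u_j}M_{j+1}$, and let $Y_j=a_j\triangleright_{u_j}M_{j+1}$. Then $M_j=M_{j+1}+\varepsilon_jb_{j-1}Y_j$. For $j<N$, neither $M_{j+2}$ nor $Y_{j+1}$ involves $u_j$. It follows that

$$Y_j=a_jM_{j+1}+\varepsilon_{j+1}d_jY_{j+1}\quad(j<N),\qquad Y_N=a_N.$$

Iterating gives

$$\varepsilon_1rY_1=\sum_{j=1}^Nh_jM_{j+1},\qquad h_j=\varepsilon_1\cdots\varepsilon_j\,r\,d_1\cdots d_{j-1}\,a_j.\tag{8}$$

The table is $P=q(1+\varepsilon\gamma s)(M_2+\varepsilon_1sY_1)$. The elements $\gamma$, $M_2$, and $Y_1$ involve neither $v$ nor $y$. Using $s^2=1$, $Q1=q$, $Qg=qs$, and (8), we obtain

$$P=Q\Big[(1+\varepsilon\gamma g)(M_2+\varepsilon_1gY_1)+\varepsilon\gamma\sum_{j=1}^Nh_jM_{j+1}\Big].\tag{9}$$

*Step 3: the mechanisms in the order of $H$.* In cases (a)–(c), define

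$$\tilde k_y=1,\qquad \tilde k_v=q,\qquad \tilde k_{u_1}=1+\varepsilon_1ga_1,\qquad \tilde k_c=1+\varepsilon\gamma\Big(g+\sum_{j=1}^Nh_j\Big),$$

and leave the other mechanisms unchanged. These mechanisms are normalized.

Their table agrees with (9) modulo $\varepsilon^2,\varepsilon_1^2,\dots,\varepsilon_N^2$. Indeed, multiplication by $1+\varepsilon\gamma g$ commutes with the operators of $u_1,\dots,u_N$, which gives the first term in the bracket. The operators of $u_{j+1},\dots,u_N$ send $\gamma h_j$ to $\gamma h_jM_{j+1}$. Those of $u_1,\dots,u_j$ then act as the identity modulo squares, because $h_j$ is divisible by $\varepsilon_1\cdots\varepsilon_j$.

The coefficient of $\varepsilon\varepsilon_1\cdots\varepsilon_N$ in $\tilde k_c$ is

$$\gamma\,r\,d_1\cdots d_l\,a_N.\tag{10}$$

This is a tensor product of nonzero elements on disjoint sets of loci. In case (a) it involves $z$, which is not a parent of $c$. In case (b) its factor at $z$ lies outside $A_z$. In case (c) it involves $w$, which is not a parent of $c$. Each case contradicts Proposition 4.

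In case (d), remove the term $\varepsilon\gamma h_N$ from $\tilde k_c$ and add it to $\tilde k_z$. Both mechanisms remain normalized. Apart from this term, neither involves the other's locus, so the other contributions to the table are as before. The moved term is divisible by every parameter, so the operators of $u_1,\dots,u_l,c$ fix it modulo squares. The table again agrees with (9). Now (10) is a coefficient of $\tilde k_z$, and it involves $v$ through $r$. Since $v$ is not a parent of $z$, this also contradicts Proposition 4. $\square$

**Proposition 9.** *Every obstruction in either graph also occurs in the other.*

**Proof.** By symmetry, consider an obstruction in $G$. The graphs have the same adjacencies, so only directions need checking. We use induction on the length.

Let $l=0$. Case (a) is a fork, which is preserved by Proposition 7(iii). In case (b), Proposition 7(ii) preserves $v\to z\to c$, and acyclicity preserves $v\to c$.

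In case (c), first suppose that $w$ and $v$ are not adjacent. Then the v-structure $w\to z\leftarrow v$ is preserved. Since $w-z-c$ is not a v-structure, $H$ contains $z\to c$, and hence $v\to c$.

The remaining possibility in case (c) is $w\to v$ in $G$. Apply Proposition 5 with $J=\{w,z\}$ and $J'=\{c\}$. The order $w,v,z,c$ of $G[S]$ gives the copy product. In $H[S]$, the triple $w-v-c$ is a chain by Proposition 7. The locus $z$ is not a sink, since $w-z-c$ is not a v-structure. Thus a topological order of $H[S]$ ends in $w$ or $c$, and the proposition applies.

If $c\to v\to w$ in $H$, that order gives $q\triangleright p$. If $w\to v\to c$ and $z\to v$, it gives $p\triangleright q$. Both are impossible because $v$ is not quiet. Hence $H$ contains $w\to v\to c$ and $v\to z$. Acyclicity gives $w\to z$, and then $z\to c$ because $z$ is not a sink.

Now let $l\ge1$. An obstruction of type (d) and length $1$ is also an obstruction of type (c) and length $0$ at $u_1$, in which $z,c,u_0$ play the roles of $c,z,w$. Its five edges are preserved by the case just treated.

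In every other case, deleting $u_0$ leaves a shorter obstruction at $u_1$. By induction it occurs in both graphs. Proposition 8 then preserves $u_0\to u_1$, and acyclicity preserves $u_0\to c$. $\square$

**Proof of necessity in Theorem 1.** The graphs are Markov equivalent by Proposition 7(i). Let $v$ be a non-quiet end of a reversed edge. It is minimal by Proposition 7(ii). By Propositions 8 and 9, it has no obstruction in either graph, so it is concealed in both.

It remains to show that $v$ is bypassed in both graphs if it is not reversible. Otherwise one graph contains an unshielded chain $w\to v\to c$, and by Proposition 7(iii) both do. By symmetry, assume that $v\to y$ in $G$ and $y\to v$ in $H$. Then $y\ne w,c$.

The loci $w$ and $y$ are adjacent, since otherwise $w\to v\leftarrow y$ would be a v-structure of $H$ alone. By acyclicity, $w\to y$ in $G$. Apply concealment in $G$ to the fan consisting of $v$ alone, with apex $c$ and child $y$. Alternative (α) fails because $w$ is a parent of $y$ but not of $c$. Hence $c\to y$ in $G$.

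The v-structure $w\to y\leftarrow c$ must then occur in $H$. This gives the cycle $c\to y\to v\to c$ in $H$, a contradiction. $\square$

### 5.3. Consequences for Causal Discovery

The classes in Theorem 1 describe what can be learned by choosing an explanation with as few parameters as possible.

**Corollary 1.** *For almost every $G$-model, every DAG $H$ that has a model with the same table and satisfies $\dim\Theta_H\le\dim\Theta_G$ is indistinguishable from $G$.*

**Proof.** There are finitely many DAGs on $V$. Outside a null set of $G$-models, every DAG reproducing the table therefore mimics $G$. An inclusion $T(G)\subseteq T(H)$ of submanifold germs with $\dim T(H)\le\dim T(G)$ is an equality. $\square$

**Corollary 2.** *If $|V|\ge3$, indistinguishability coincides with Markov equivalence if and only if every locus is quiet.*

**Proof.** If every locus is quiet, this is immediate from Theorem 1. If $v$ is not quiet, compare $w\leftarrow v\to c$ with $w\to v\to c$, leaving the other loci isolated. The locus $v$ is not concealed in the first graph. $\square$

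**Corollary 3.** *Suppose that no locus is quiet, and that the undirected graph underlying $G$ is connected, is triangle-free, and has at least one edge. Then $G$ is indistinguishable from another DAG if and only if it is a directed path whose ends are minimal and whose interior loci are reversible. The only such DAG is the reversed path.*

**Proof.** Let $H\ne G$ be indistinguishable from $G$, and let $v\to y$ be a reversed edge of $G$. Any two children of a concealed locus are adjacent, so $v$ has at most one child in each graph.

Every other neighbor of $v$ is thus a parent in $G$. It is a child in $H$, since otherwise it would form a new v-structure with $y$. So there is at most one such neighbor, and all edges at $v$ are reversed. The same holds at $y$, with the graphs exchanged.

By connectedness, $G$ is a directed path and $H$ is its reverse. In a directed path, every locus is concealed and exactly the two ends are bypassed. Theorem 1 gives both directions of the claim. $\square$

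**Example 3.** Consider a tree on $m$ loci that is not a path, with its edges directed away from a root. Under perfect passive observation, all $m$ choices of root are indistinguishable. With the instrument of Example 1 at every locus, all of them are distinguishable, for every $\lambda\in(0,1/2)$. With the instrument of Example 2, the direction of a path on three or more loci is distinguishable as well. None of these instruments has more outcomes than perfect passive observation.

**Example 4.** The running example of [1] has edges $A\to B$, $A\to C$, $B\to D$, $C\to D$, and $C\to E$. Its Markov equivalence class has four members. Use the instrument of Example 1 at $A$ and perfect passive observation elsewhere. The locus $A$ is not concealed, so its two edges cannot be reversed. This also fixes $C\to E$, and the graph is alone in its class.

**Example 5.** Use the instrument of Example 1 everywhere, and fix $l\ge1$. Let $G$ contain the path $v\to u_1\to\cdots\to u_l\to z$, the edges $v\to y\to u_1$, and an edge to $c$ from each of $v,y,u_1,\dots,u_l$. Let $H$ result from reversing the covered edge $v\to y$.

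The fan $v,u_1,\dots,u_l$ has apex $c$, and $z$ is not adjacent to $c$. Hence the graphs are distinguishable. On the other hand, in either graph, every violation of concealment at $v$ or $y$ uses all of $u_1,\dots,u_l,z,c$. Thus $G[S]$ and $H[S]$ are indistinguishable for every proper subset $S$. Indistinguishability therefore cannot be decided by testing it on induced subgraphs of any fixed size.

## 6. Discussion

Marginally informationally complete instruments are interchangeable for identifying the mechanisms of a given Markovian graph. For comparing graphs, their power is determined by which loci are quiet, reversible, or minimal. Perfect passive observation belongs to the weakest type. Indeed, Theorem 1 shows that any two graphs it distinguishes are also distinguished by every other marginally informationally complete choice.

These results concern exact probabilities and known instruments. The size of a disturbance does not enter Theorem 1, but it will affect the number of trials needed to use it, and we have given no bound on that number. We have also not characterized when one graph mimics another of larger dimension, or what positivity constraints add for particular tables. Finally, the factorization (5) assumes that no locus is latent. It would be of interest to learn whether the same four types govern the comparison of graphs with latent loci.

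## References

1. Friend, I.; Kissinger, A.; Spekkens, R.W.; Wolfe, E. Compositional Causal Identification from Imperfect or Disturbing Observations. *Entropy* **2025**, *27*, 732.
2. Barrett, J.; Friend, I.; Kissinger, A. Quantum and Classical Markovian Graphical Causal Models and Their Identification. In *Proceedings of CSL 2025*; LIPIcs, Volume 326, pp. 48:1–48:23.
3. Verma, T.; Pearl, J. Equivalence and Synthesis of Causal Models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, 1990.
4. Frydenberg, M. The Chain Graph Markov Property. *Scand. J. Stat.* **1990**, *17*, 333–353.
5. Tian, J.; Pearl, J. Causal Discovery from Changes. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 2001.
6. Hauser, A.; Bühlmann, P. Characterization and Greedy Learning of Interventional Markov Equivalence Classes of Directed Acyclic Graphs. *J. Mach. Learn. Res.* **2012**, *13*, 2409–2464.
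7. Yang, K.D.; Katcoff, A.; Uhler, C. Characterizing and Learning Equivalence Classes of Causal DAGs under Interventions. In *Proceedings of the 35th International Conference on Machine Learning*, 2018.
8. Ansanelli, M.M.; Wolfe, E.; Spekkens, R.W. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. *arXiv* **2024**, arXiv:2407.01686.
9. Zhang, K.; Gong, M.; Ramsey, J.; Batmanghelich, K.; Spirtes, P.; Glymour, C. Causal Discovery in the Presence of Measurement Error: Identifiability Conditions. *arXiv* **2017**, arXiv:1706.03768.
10. Yang, Y.; Ghassami, A.; Nafea, M.; Kiyavash, N.; Zhang, K.; Shpitser, I. Causal Discovery in Linear Latent Variable Models Subject to Measurement Error. *arXiv* **2022**, arXiv:2211.03984.
11. Ried, K.; Agnew, M.; Vermeyden, L.; Janzing, D.; Spekkens, R.W.; Resch, K.J. A quantum advantage for inferring causal structure. *Nat. Phys.* **2015**, *11*, 414–420.
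12. Albert, A.A. Non-Associative Algebras: I. Fundamental Concepts and Isotopy. *Ann. Math.* **1942**, *43*, 685–707.
13. Coecke, B.; Spekkens, R.W. Picturing classical and quantum Bayesian inference. *Synthese* **2012**, *186*, 651–696.
14. Chickering, D.M. A Transformational Characterization of Equivalent Bayesian Network Structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995; pp. 87–98.
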